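# THE PRICE OF COHERENCY FOR INVARIANT DEFAULT BAYES FACTORS

Claude

*Autonomous unpublished manuscript*

### Abstract

The arithmetic intrinsic Bayes factor of Berger and Pericchi has intrinsic priors that integrate to one, but is not coherent across multiple models. The geometric version is coherent, but its intrinsic priors have the wrong mass. We show that, for hypotheses about a $d$-dimensional normal mean, this conflict is unavoidable when $d$ is large. Consider any coherent method that is invariant under rigid motions and whose intrinsic priors have finite mass on lines and on the whole space. For $d\ge 9$ there is a ball whose intrinsic priors, relative to the point nulls inside it, have masses that vary by a factor of at least $(5/4)^{d/2}/(14d^{3/2})$. A new method attains this rate on all balls, up to a polynomial factor. If all compact hypotheses are allowed, and the intrinsic prior on the whole space must be continuous and positive definite, the best factor lies between $0.61\,(4/3)^{d/2}$ and $(4/3)^{d/2}$.

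## 1. INTRODUCTION

### 1.1 Can a Default Bayes Factor Have Both Properties?

Berger and Pericchi (1996), henceforth BP, ask two things of a default Bayes factor. (Our references to BP follow the numbering of their technical report.)

(i) In large samples it should agree with the Bayes factor of a proper prior. Their Theorem 1 gives this for the arithmetic intrinsic Bayes factor (IBF): when the smaller model has a proper prior, the *intrinsic prior* on the larger model has mass one.

(ii) It should be coherent: Bayes factors should multiply along a chain of models, as in BP (5.1). The geometric IBF does so.

Neither version has both properties, and BP regret having to give up the convenience of the second to obtain the first. One might hope that some other average of training samples, or some method without training samples, would have both.

In high dimensions, and under the conditions of Section 2.1, no such method exists. The obstruction appears for the multivariate form of an interval hypothesis, $|\theta-c|\le R$. The unavoidable error in the mass is exponential in the dimension, and we find the exponent exactly.

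### 1.2 Preliminaries

Let $X_1,\dots,X_n$ be i.i.d. $\mathcal N_d(\theta,I)$, $d\ge3$, with joint density $f(\boldsymbol x|\theta)$. A model is a set $M\subset\mathbb R^d$ of values of $\theta$. We entertain all affine subspaces, including points, lines and $M_0=\mathbb R^d$, together with a family of compact sets. In subscripts, $0$ denotes $M_0$ and $\theta_0$ denotes the point null $\{\theta_0\}$. Balls are closed and $d$-dimensional.

Each model has a starting prior $\pi_M$. It is Lebesgue measure on an affine subspace, unit mass on a point, and a probability measure on any other compact model. Put $m_M(\boldsymbol x)=\int f(\boldsymbol x|\theta)\pi_M(d\theta)$. A *method* consists of a choice of these priors and, for each pair of models, a statistic

$$B_{MM'}=\frac{m_M(\boldsymbol x)}{m_{M'}(\boldsymbol x)}\;C_{MM'}(\boldsymbol x).\tag{1.1}$$

The positive correction factor $C_{MM'}$ is arbitrary, except that it depends only on the data and the pair. The method is *coherent* if $B_{MM'}B_{M'M''}=B_{MM''}$ for all triples.

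Suppose that $\theta_0\in M$ and that $C_{M\theta_0}\to B^*_{M\theta_0}(\theta)$ under each $\theta\in M$. As in BP (4.7), the intrinsic prior on $M$ relative to $\theta_0$ is $B^*_{M\theta_0}(\theta)\pi_M(d\theta)$. Its mass is

$$Z_M(\theta_0)=\int_M B^*_{M\theta_0}(\theta)\,\pi_M(d\theta).\tag{1.2}$$

In the large sample sense of BP, the method reports $Z_M(\theta_0)$ times an actual Bayes factor. Property (i) requires $Z_M\equiv1$.

**Definition 1.** The *distortion* of a method on $M$ is
$$\Delta(M)=\sup_{\theta_0\in M}Z_M(\theta_0)\Big/\inf_{\theta_0\in M}Z_M(\theta_0),$$
with $\Delta(M)=\infty$ if the supremum is infinite or the infimum is zero.

The distortion cannot be removed by attaching a constant to $M$. If all the masses lie in $[1/c,c]$, then $c^2\ge\Delta(M)$.

Throughout, $\omega$ is uniform on the unit sphere, $v$ is the volume of the unit ball, and $\sigma=v\cdot d$ is the area of the unit sphere. We write $D_R=\{|\theta|\le R\}$ and $\lambda=\sqrt5/2$.

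### 1.3 Relationship to Earlier Work

#### 1.3.1 Default Bayes Factors

BP give two coherent modifications of the arithmetic IBF. One uses an encompassing model and is covered by our results. The other is a least squares adjustment that depends on the whole list of models, and so is not of the form (1.1). The fractional Bayes factor of O'Hagan (1995) is also coherent.

These methods and their intrinsic priors are compared by O'Hagan (1997), De Santis and Spezzaferri (1997), Berger and Mortera (1999), and Berger and Pericchi (2001). Those studies examine particular methods. We know of no earlier lower bound that applies to all invariant methods.

Both properties can be had by fixing one base model or base predictive and deriving every prior from it (Pérez and Berger, 2002; Casella and Moreno, 2006). This singles out a location in the parameter space. Our results quantify the cost of declining to do so.

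#### 1.3.2 Potential Theory

Coherency turns $Z_M$ into the potential of a positive measure, so we are asking how nearly constant such a potential can be. The Newtonian and energy arguments that we use are classical (Landkof, 1972). Ugaheri (1950) bounds a potential by a multiple of its supremum on the support of the measure. Solutions of the equation "potential $=1$", allowing signs, are the weightings of the theory of magnitude (Leinster and Meckes, 2017). Our problem differs in that the measure must be positive and the bound must hold for every choice of both kernel and measure.

Selecting a critical radius from the growth of a radial measure is a device used by Aldaz (2007) for maximal functions. The rate $(4/3)^{d/2}$ is familiar from spherical caps and from lower bounds on kissing numbers. Aldaz (2021) relates kissing numbers to the norms of averaging operators over balls, which are analogues of the quantity in Theorem 2(b).

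### 1.4 Preview

Section 2 states the conditions and represents each coherent method by a radial kernel. Section 3 proves the main result, that the smallest achievable distortion on balls is $(5/4)^{d/2}$ up to polynomial factors. It also bounds from below the incoherence of methods that keep property (i). Section 4 treats positive definite kernels and general compact models. Section 5 summarizes.

## 2. COHERENT METHODS AND THEIR KERNELS

### 2.1 Regular Methods

**Condition L (limits).** If $M'\subset M$, then under each $\theta\in M$ the factor $C_{MM'}$ converges in probability to $B^*_{MM'}(\theta)\in(0,\infty)$, a Borel function of $\theta$.

**Condition I (invariance).** For affine $M$, the value of $B_{0M}$ is unchanged when the same rigid motion is applied to the data and to $M$.

**Condition F (finite mass).** $Z_M(\theta_0)<\infty$ whenever $M$ is a line or $M=M_0$.

**Definition 2.** A method is *regular* if it satisfies Conditions L, I and F.

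Condition L is the kind of assumption under which BP define intrinsic priors. Condition F is a small part of property (i). No continuity, boundedness or monotonicity of the intrinsic priors is assumed.

**Example 1.** Since $M_0$ is among the models, a minimal training sample is one observation. Let $\phi_s$ be the $\mathcal N_d(0,sI)$ density.

The arithmetic IBF has $C_{MM'}=n^{-1}\sum_\ell m_{M'}(x_\ell)/m_M(x_\ell)$ for $M'\subset M$. It is regular, and Tonelli's theorem gives
$$Z_M(\theta_0)=\int\!\!\int \frac{\phi_1(x-\theta_0)}{m_M(x)}\,\phi_1(x-\theta)\,\pi_M(d\theta)\,dx=1 .$$

The geometric IBF uses the geometric mean of the same ratios. It is regular and coherent, with $B^*_{0\theta_0}(\theta)=e^{-d/2}\phi_1(\theta-\theta_0)$. Thus $Z_{0}=e^{-d/2}$.

### 2.2 The Kernel Representation

Call a Borel function $k:[0,\infty)\to(0,\infty)$ a *kernel* if

$$\int_0^\infty k(t)(1+t^{d-1})\,dt<\infty,\tag{2.1}$$

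and write $(k*w)(y)=\int k(|y-\theta|)\,w(d\theta)$.

**Lemma 1.** *For a coherent regular method there are a kernel $k$ and nonzero measures $w_M$ on $M$ such that $B^*_{0\theta_0}(\theta)=k(|\theta-\theta_0|)$ and*

$$Z_M=k*w_M\quad\text{on }M.\tag{2.2}$$

*Proof.* By Condition I, $B^*_{0\theta_0}(\theta)$ is a function $k$ of $|\theta-\theta_0|$. The ratios $m_M/m_{M'}$ are coherent, so $C_{0\theta_0}=C_{0M}C_{M\theta_0}$. Taking limits under $\theta\in M$ gives
$$B^*_{M\theta_0}(\theta)=k(|\theta-\theta_0|)/B^*_{0M}(\theta).$$
This is (2.2), with $w_M=\pi_M/B^*_{0M}$.

Condition F for $M_0$ gives $\int k(t)t^{d-1}dt<\infty$. If $M$ is a line, then $B^*_{0M}$ is constant on $M$ by Condition I. Condition F then gives $\int k(t)\,dt<\infty$. □

**Example 2 (Kernel methods).** Given $k$, define

$$C_{MM'}=\frac{(k*\pi_{M'})(\bar x)}{(k*\pi_M)(\bar x)}.\tag{2.3}$$

We use only normal kernels and the kernel (3.6) below. For these, each $k*\pi_M$ is positive, finite and continuous. The method is therefore regular and coherent, and

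$$Z_M=k*\Big(\frac{\pi_M}{k*\pi_M}\Big).\tag{2.4}$$

The choice $k=\phi_1$ gives the fractional Bayes factor with fraction $1/n$. The choice $k=\phi_2$ gives the expected encompassing IBF of BP (3.12). The encompassing arithmetic IBF of BP (3.9) has the same limits as the latter, and hence the same masses.

By (2.4), $Z_M\equiv1$ on every affine model, so affine hypotheses alone reveal no conflict. For compact $M$ we have $\int Z_M\,d\pi_M=1$, so all the masses lie in $[1/\Delta(M),\Delta(M)]$. Relative to a compact composite null $M'\subset M$, the intrinsic prior has mass $\int Z_M\,d\pi_{M'}$, which lies in the same interval.

## 3. THE PRICE OF COHERENCY FOR BALLS

**Theorem 1.** *Let $d\ge9$, and let the compact models be the balls.*

*(a) For every coherent regular method there is an $R>0$ such that every ball $M$ of radius $R$ has*
$$\Delta(M)\ \ge\ \frac{(5/4)^{d/2}}{14\,d^{3/2}} .$$

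*(b) There is a coherent regular method of the form (2.3), with positive continuous prior densities on the balls, such that $Z_M\equiv1$ for every affine model and every ball has*
$$\Delta(M)\ \le\ 2d(d+1)\,(5/4)^{d/2}.$$

### 3.1 The Lower Bound

By Lemma 1, part (a) follows from the next statement.

**Lemma 2.** *Let $d\ge9$ and let $k$ be a kernel. There is an $R>0$ such that, for every measure $w$ on $D_R$, the potential $Z=k*w$ satisfies*
$$\inf_{D_R}Z\ \le\ 14\,d^{3/2}\lambda^{-d}\,\sup_{D_R}Z .$$

The supremum of $Z$ limits how much mass $w$ can place at each radius. We show that, for a suitable $R$, this mass is too little to keep the average of $Z$ large.

*Proof.* *Step 1: Choice of the radius.* Let
$$N(t)=\int_{|y|\le t}k(|y|)\,dy,\qquad b=d/4.$$
By (2.1), $N$ is continuous, increasing and bounded, and $N(t)=o(t^{d-1})$ as $t\to0$. Hence $N(t)/t^b$ attains its maximum. The assertion is unaffected by dilating the space or multiplying $k$ by a constant, so we may assume that

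$$N(1)=1,\qquad N(t)\le t^{b}\ \text{ for all }t.\tag{3.1}$$

Let $R$ be the largest $t$ with $N(t)\ge(t/\lambda)^d$. It exists because $N$ is bounded and continuous and $N(\lambda)\ge1$. Then

$$N(R)=(R/\lambda)^d,\qquad N(t)\le(t/\lambda)^d\ \ (t\ge R),\qquad \lambda\le R\le\lambda^{4/3}<1.2,\tag{3.2}$$

where the upper bound on $R$ comes from (3.1). For $\theta\in D_R$ put
$$\rho=|\theta|,\qquad \hat\rho=\min\{\lambda,\max\{1,\rho\}\},$$
and let $W=\int\hat\rho^{-d}\,w(d\theta)$.

*Step 2: The supremum of $Z$ bounds $W$.* Let
$$G(x)=|x|^{2-d}-\max\{|x|,R\}^{2-d}.$$
This is nonnegative, vanishes outside $D_R$, and has $\int G\le\sigma R^2/2\le\sigma$.

Take $T=1$ if $\rho\le1$, and either $T=1$ or $T=R$ if $\rho>1$. Let $\frac12\le t\le T$ and $m=\max\{\rho,t\}$, so that $m\le R$. We claim that

$$E\,G(\theta+t\omega)\ \ge\ \tfrac15\,m^{2-d}.\tag{3.3}$$

First,
$$\max\{R^2,\rho^2+t^2\}\ge1.17\,m^2 .$$
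Indeed, if $\rho\le1$, then $m\le1$ and $R^2\ge5/4$. If $\rho>1$, then $\rho^2+t^2\ge m^2+\frac14$ and $m<1.2$.

With probability at least $\frac12$ we have $\theta\cdot\omega\ge0$, and then $|\theta+t\omega|^2\ge\rho^2+t^2$. Using $R\ge m$ on the remaining event, and $d\ge9$,
$$E\max\{|\theta+t\omega|,R\}^{2-d}\le\tfrac12\big(1+1.17^{-7/2}\big)m^{2-d}\le\tfrac45m^{2-d}.$$
Newton's theorem (Lemma A2) gives $E|\theta+t\omega|^{2-d}=m^{2-d}$, and (3.3) follows.

By (3.1), $N(\frac12)\le2^{-9/4}<\frac14\le\frac14N(T)$. Integrating (3.3) against $dN(t)$ over $[\frac12,T]$ yields
$$\int k(|y|)\,G(\theta+y)\,dy\ \ge\ \tfrac17\,N(T)\max\{\rho,T\}^{2-d}.$$
For $\rho\le1$ the right side is $\frac17$. For $\rho>1$ it is at least $\frac17\rho^{-d}$ when $T=1$, and at least $\frac17\lambda^{-d}$ when $T=R$. In every case the left side is therefore at least $\frac17\hat\rho^{-d}$. Integrating against $w$ gives

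$$\tfrac17W\ \le\ \int G(x)Z(x)\,dx\ \le\ \sigma\sup_{D_R}Z .\tag{3.4}$$

*Step 3: $W$ bounds the average of $Z$.* Let $H(\theta)=\int_{D_R}k(|x-\theta|)\,dx$. We claim that

$$H(\theta)\ \le\ 2\sqrt d\,(R/\lambda)^d\,\hat\rho^{-d}.\tag{3.5}$$

Let $\tau$ be the length of the ray from $\theta$ in direction $\omega$ inside $D_R$. Polar coordinates about $\theta$ give $H(\theta)=E\,N(\tau)$ and $E\tau^d=R^d$.

Suppose that $\rho\le1$. By (3.2), $N(t)\le\lambda^{-d}(R^d+t^d)$ for all $t$. Thus $H(\theta)\le2(R/\lambda)^d$, which implies (3.5).

Suppose that $\rho>1$. Let $J(s,\rho)$ be the average of $|x-\theta|^{-3d/4}$ over $x\in D_s$. By (3.1) and polar coordinates,
$$H(\theta)\le E\tau^b=\frac b\sigma\int_{D_R}|x-\theta|^{b-d}dx=\tfrac14R^dJ(R,\rho).$$
Since $R\ge\lambda$ and $\hat\rho=\min\{\rho,\lambda\}$, Lemma A2 gives
$$J(R,\rho)\le J(\lambda,\rho)\le J(\lambda,\hat\rho)\le(\lambda/\hat\rho)^dJ(\lambda,\lambda).$$

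It remains to bound $J(\lambda,\lambda)$. From a boundary point of $D_\lambda$, the ray has length distributed as $\sqrt5\max\{\omega_1,0\}$. Hence, with $c_d$ as in Lemma A1,
$$\tfrac14\lambda^dJ(\lambda,\lambda)=c_d\int_0^1(\sqrt5\,x)^{d/4}(1-x^2)^{(d-3)/2}dx .$$
The function $(\sqrt5\,x)^{1/4}(1-x^2)^{1/2}$ has maximum $1/\lambda$, attained at $x^2=1/5$. The integrand is thus at most $5^{3/8}\lambda^{3-d}$. Since $c_d\le\sqrt{d/2\pi}$, the right side is at most $2\sqrt d\,\lambda^{-d}$. Combining the last three displays proves (3.5).

*Step 4.* By (3.5) and (3.4),
$$vR^d\inf_{D_R}Z\le\int_{D_R}Z=\int H\,dw\le2\sqrt d\,(R/\lambda)^d\,W\le14\sqrt d\,\sigma\,(R/\lambda)^d\sup_{D_R}Z .$$
Dividing by $vR^d$ completes the proof. □

### 3.2 A Method That Attains the Rate

*Proof of Theorem 1(b).* Take the flat-topped kernel

$$k(t)=\min\{1,\,t^{-d-1}\},\tag{3.6}$$

for which $\int k(|y|)\,dy=v(d+1)$. By translation we need only consider the balls $D_R$. We first find a positive continuous density $w$ on $D_R$ whose potential has the required ratio.

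If $R<\lambda$, a unit mass at the center has potential between $\lambda^{-d-1}$ and $1$ on $D_R$. Since $k$ is continuous, a positive density sufficiently concentrated near the center gives a ratio below $2\lambda^{d+1}$.

If $R\ge\lambda$, let $w$ be Lebesgue measure on $D_R$. Then $k*w\le v(d+1)$. In the other direction, for $\theta\in D_R$ the convexity of $D_R$ gives
$$(k*w)(\theta)\ge v\,P(|\theta+\omega|\le R).$$
For $\rho=|\theta|>0$, this event says that the component of $\omega$ along $-\theta$ is at least $(\rho^2+1-R^2)/(2\rho)$. That threshold increases with $\rho$, and so is at most $1/(2R)$. For $\rho=0$ the event is certain. By Lemma A1,
$$(k*w)(\theta)\ge\frac v{2d}\Big(1-\frac1{4R^2}\Big)^{(d-1)/2}\ge\frac v{2d}\,\lambda^{1-d}.$$
In both cases the ratio is at most $2d(d+1)\lambda^d$.

Finally we realize $w$ through a prior. The operator $\psi\mapsto k*(\psi w)$ on $L^2(w)$ has a symmetric, continuous, strictly positive kernel on a compact set. By the Perron–Jentzsch theorem, such an operator has a positive continuous eigenfunction $\psi$ with eigenvalue $\Lambda>0$. Let $\pi_M=\psi w$, with $\psi$ scaled to make this a probability measure. Then $\pi_M/(k*\pi_M)=w/\Lambda$. By (2.4), $Z_M=(k*w)/\Lambda$, which has the same ratio. □

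### 3.3 Methods That Are Not Coherent

One could instead keep property (i) and hope for approximate coherency. For a regular method, define the *incoherence* $\Gamma$ to be the least number in $[1,\infty]$ such that

$$\Gamma^{-1}\le\frac{B^*_{0M}(\theta)\,B^*_{M\theta_0}(\theta)}{B^*_{0\theta_0}(\theta)}\le\Gamma\tag{3.7}$$

for all balls and lines $M$ and all $\theta,\theta_0\in M$. The ratio in (3.7) is the limit of $B_{0M}B_{M\theta_0}/B_{0\theta_0}$.

**Corollary 1.** *For $d\ge9$, every regular method on balls satisfies*
$$\Gamma^2\sup_{M\text{ a ball}}\Delta(M)\ \ge\ \frac{(5/4)^{d/2}}{14\,d^{3/2}} .$$
*In particular, if $Z_M\equiv1$ on all balls, as for the arithmetic IBF, then $\Gamma\ge(5/4)^{d/4}/(4d^{3/4})$.*

*Proof.* Assume $\Gamma<\infty$, and define $k$ and $w_M$ as in Lemma 1. By (3.7), $Z_M$ is within a factor $\Gamma$ of $k*w_M$ on every ball and line. Condition F again gives (2.1), and Lemma 2 applies. □

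### 3.4 The Role of the Conditions

Without coherency, the arithmetic IBF has $Z_M\equiv1$. Without invariance, a fixed proper prior on each model gives a coherent method with $Z_M\equiv1$.

The condition on lines is also needed in Lemma 2. Let $k$ be the Green function of $1-\nabla^2$. It is integrable on $\mathbb R^d$, but has order $t^{2-d}$ at zero. Let $Z$ equal one on $D_R$ and equal the decaying radial solution of $(1-\nabla^2)Z=0$ outside. Then $w=(1-\nabla^2)Z$ is Lebesgue measure on $D_R$ plus a positive layer on its boundary, and $k*w=1$ on $D_R$. So the obstruction on balls can be avoided, but by a prior too singular to be restricted to a line through the null.

Normality plays no part in Theorem 1(a) or Corollary 1. The same proofs apply to any spherically symmetric location family.

## 4. POSITIVE DEFINITE KERNELS AND COMPACT MODELS

The coherent methods in current use that we met in Examples 1 and 2 all have normal kernels. Most conventional priors for a normal mean are scale mixtures of normals. For these, $y\mapsto k(|y|)$ is a positive definite function. Within the positive definite class the distortion can be determined up to a constant factor.

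**Theorem 2.** *Let $d\ge3$, and let all compact sets be models.*

*(a) Suppose that a coherent regular method has a kernel that is continuous and positive definite on $\mathbb R^d$. Then for some $r>0$ the model $M=\{0\}\cup\{|\theta|=r\}$ has*
$$\Delta(M)\ \ge\ \max\big\{1.05,\ (3/8)^{1/2}(4/3)^{d/2}\big\}.$$
*If the kernel is a multiple of a normal density, the same bound holds for the ball $D_r$.*

*(b) For the method (2.3) with a normal kernel, $Z_M\le(4/3)^{d/2}$ for every compact $M$ and every prior $\pi_M$. For each compact $M$ there is a prior for which also $Z_M\ge1$ on $M$, so that $\Delta(M)\le(4/3)^{d/2}$.*

*Proof.* (a) Let $\omega'$ be an independent copy of $\omega$. Put
$$U(r)=E\,k(r|\omega-\omega'|),\qquad a=2(d-2)/3,\qquad u=E|\omega-\omega'|^{-a}.$$
A change of scale gives
$$\int_0^\infty U(r)r^{a-1}dr=u\int_0^\infty k(r)r^{a-1}dr .$$
The integrals are finite, because $k$ is bounded and satisfies (2.1). Hence $k(r)/U(r)\ge1/u$ for some $r$. By Lemma A3, it suffices to show that $\Delta(M)\ge k(r)/U(r)$.

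Let $w_M$ put mass $w_0$ at the origin and total mass $w_1$ on the sphere. We may assume both are finite, since otherwise $\Delta(M)=\infty$. By Lemma 1,
$$Z_M(0)=w_0k(0)+w_1k(r),\qquad E\,Z_M(r\omega)=w_0k(r)+w_1U(r).$$
Positive definiteness, applied to the point mass at $0$ and the law of $r\omega$, gives $k(r)^2\le k(0)U(r)$. Therefore
$$Z_M(0)\ \ge\ \frac{k(r)}{U(r)}\,E\,Z_M(r\omega),\tag{4.1}$$
as required.

For a normal kernel, rescale so that $k(t)=e^{-t^2/2}$. The ratio
$$\frac{E\,k(|\theta-r\omega|)}{k(|\theta|)}=e^{-r^2/2}\,E\cosh(r|\theta|\omega_1)$$
increases with $|\theta|$, so on $D_r$ it is at most $U(r)/k(r)$. Integrating against any measure on $D_r$ gives (4.1) for the ball.

(b) Rescale again so that $k(t)=e^{-t^2/2}$, and take the null at the origin. Write
$$h=k*\pi_M,\qquad w=\pi_M/h,\qquad g(\theta)=e^{-|\theta|^2/4},$$
so that $Z_M(0)=\int g^2dw<\infty$. For finite measures, let $\langle\mu,\nu\rangle=\iint k(|x-y|)\mu(dx)\nu(dy)$. This form is positive semidefinite.

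We use Schur's test. Since $k*(hw)=h$ and
$$2g(x)g(y)\le g(x)^2\frac{h(y)}{h(x)}+g(y)^2\frac{h(x)}{h(y)},$$
we have $\langle gw,gw\rangle\le\int g^2dw=Z_M(0)$.

Let $\eta$ be $2^{d/2}$ times the $\mathcal N_d(0,I)$ distribution. Direct integration gives $k*\eta=g$ and $\langle\eta,\eta\rangle=(4/3)^{d/2}$. By the Cauchy–Schwarz inequality,
$$Z_M(0)^2=\langle gw,\eta\rangle^2\le(4/3)^{d/2}Z_M(0),$$
which is the first claim.

For the second, let $\pi_M$ minimize $\langle\pi,\pi\rangle$ among probability measures on $M$, with minimum $\kappa>0$. A minimizer exists by compactness. Perturbing it toward a point mass shows that $h\ge\kappa$ on $M$. Since $\int h\,d\pi_M=\kappa$, we have $h=\kappa$ almost everywhere with respect to $\pi_M$. Thus $w=\pi_M/\kappa$, and $Z_M=h/\kappa\ge1$ on $M$. □

The minimizing prior need not have full support. If it is approximated weakly by other priors on $M$, the masses (2.4) converge uniformly on $M$, so little is lost by smoothing it.

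**Example 2 (continued).** Consider the fractional Bayes factor with fraction $1/n$, the encompassing arithmetic IBF, or the geometric IBF. Whatever priors are placed on the balls, some ball has distortion above $2.5$ when $d=10$, above $10$ when $d=20$, and above $800$ when $d=50$. By Theorem 1(b), none of these methods has the best rate on balls. With suitable priors, however, the first two are optimal on general compact models among continuous positive definite kernels, to within a factor of $1.64$.

## 5. CONCLUSIONS AND RECOMMENDATIONS

*What has been shown.*

1. Among regular methods in high dimensions, the mass-one property of the arithmetic IBF cannot be combined with the coherency of the geometric IBF. The least worst-case distortion on balls is $(5/4)^{d/2}$, up to polynomial factors.

2. A regular method that keeps mass one must be exponentially incoherent.

3. For continuous positive definite kernels and compact models, the conflict is already present at $d=3$, and its size is of exact order $(4/3)^{d/2}$.

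*What has not been shown.*

1. The bound in Theorem 1(a) exceeds one only for $d\ge84$. We have not determined the smallest dimension in which the conflict arises for arbitrary kernels.

2. For arbitrary kernels and arbitrary compact models, Theorems 1(a) and 2(b) place the best exponential rate between $(5/4)^{d/2}$ and $(4/3)^{d/2}$. Its exact value remains open.

3. We have not treated unknown covariance, or methods that depend on the whole list of models.

*Recommendations.* When one null model is distinguished, deriving all priors from it gives both properties. When none is, and bounded hypotheses are entertained, the masses (2.4) should be computed and reported with any kernel method. They do not depend on the data, and they give the factor by which the method departs from an actual Bayes factor in large samples.

## APPENDIX. Technical Lemmas

**Lemma A1.** *The coordinate $\omega_1$ has density $c_d(1-x^2)^{(d-3)/2}$ on $[-1,1]$, where $\frac12\le c_d\le\sqrt{d/2\pi}$. For $0\le c\le1$,*
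$$P(\omega_1\ge c)\ge(1-c^2)^{(d-1)/2}/(2d).$$

*Proof.* The density is standard, with $c_d=\Gamma(\frac d2)/\{\sqrt\pi\,\Gamma(\frac{d-1}2)\}$, where $\Gamma(\cdot)$ in this appendix is the gamma function. The constant increases with $d$ and equals $\frac12$ at $d=3$. The upper bound follows from $\Gamma(z+\frac12)\le\sqrt z\,\Gamma(z)$. Finally,
$$P(\omega_1\ge c)\ge c_d\int_c^1x(1-x^2)^{(d-3)/2}dx=\frac{c_d}{d-1}(1-c^2)^{(d-1)/2}.\qquad\square$$

**Lemma A2.** *(i) $E|\theta+t\omega|^{2-d}=\max\{|\theta|,t\}^{2-d}$.*

*(ii) Let $0<a<d-2$, and let $J(s,\rho)$ be the average of $|x-\theta|^{-a}$ over $x\in D_s$, where $|\theta|=\rho$. Then $J$ is nonincreasing in $s$ and in $\rho$, and $\rho^{d-2}J(s,\rho)$ is nondecreasing in $\rho$.*

Part (ii) is used with $a=3d/4$, which is why $d\ge9$ is required.

*Proof.* Part (i) is Newton's theorem (Landkof, 1972, Chapter I). For (ii), direct integration gives
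$$|y|^{-a}=\frac{a(d-2-a)}{d-2}\int_0^\infty\max\{|y|,r\}^{2-d}\,r^{d-3-a}dr .$$
By (i), $|y|^{-a}$ is thus the Newtonian potential of a positive radial measure $\nu$. It is therefore superharmonic, and its averages over concentric balls do not increase with the radius. This gives the monotonicity in $s$.

Next, $J(s,\cdot)$ is the Newtonian potential of the convolution of $\nu$ with the uniform distribution on $D_s$, which is again positive and radial. By (i), $J(s,\cdot)$ is a positive mixture of the functions $\max\{\rho,r\}^{2-d}$. Each of these has both of the stated monotonicity properties in $\rho$. □

**Lemma A3.** *Let $a=2(d-2)/3$ and $u=E|\omega-\omega'|^{-a}$. Then $1/u\ge\max\{1.05,\,(3/8)^{1/2}(4/3)^{d/2}\}$.*

*Proof.* The variable $|\omega-\omega'|^2/4$ has the $\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$ distribution. With $p=d-2$, the duplication formula gives
$$u=\frac{2^{p/3}\,\Gamma(p/2+1)\,\Gamma(p/6+1/2)}{\sqrt\pi\,\Gamma(2p/3+1)} .$$
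Write $\Gamma(z+1)=\sqrt{2\pi z}\,(z/e)^ze^{\mu(z)}$, where Binet's function $\mu$ is convex. By duplication, $\Gamma(z+\frac12)=\sqrt{2\pi}\,(z/e)^ze^{\mu(2z)-\mu(z)}$. Substituting,
$$u=(8/3)^{1/2}(3/4)^{d/2}e^{\varepsilon},\qquad\varepsilon=[\mu(p/2)-\mu(2p/3)]-[\mu(p/6)-\mu(p/3)] .$$
The two brackets are decrements of $\mu$ over intervals of the same length $p/6$, and the first interval lies further to the right. Convexity gives $\varepsilon\le0$, so $1/u\ge(3/8)^{1/2}(4/3)^{d/2}$. This exceeds $1.05$ for $d\ge4$. For $d=3$, the exact value is $u=\frac34\,2^{1/3}<1/1.05$. □
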